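# On the Heterozygosity Required for Diploid Genome Assembly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known conditions for diploid genome assembly require reads to bridge certain repeats, which can take reads of length comparable to the genome. We ask how much heterozygosity makes assembly possible whatever the repeats are. The maternal haplotype is an arbitrary circular string of length $N$, and the paternal haplotype is a copy with independent substitutions at rate $\theta$. Unlabelled error-free reads of length $L$ are sampled from each at depth $c$. As $N/L\to\infty$ and $\theta\to0$, there is a sharp threshold at $\min\{c,\theta L\}=\ln(N/L)$. Below it, every algorithm gets a constant fraction of all loci wrong for some maternal haplotype. Above it, a polynomial-time algorithm recovers the paternal haplotype exactly with high probability, and makes at most about $(N/L)\log_{1/\theta}N$ errors in the maternal one. This is a vanishing fraction of the number of heterozygous loci. For $L=o(N/\ln N)$, the error count is asymptotically within a factor 3 of the worst-case optimum, and it is asymptotically optimal if also $\theta=N^{-o(1)}$.

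## I. Introduction

*De novo* assembly reconstructs a genome from substrings, called reads, whose locations are unknown. It faces two obstacles. First, the reads must cover the genome, which takes a depth of about $\ln(N/L)$ for genome length $N$ and read length $L$ [1]. Second, they must resolve its repeats. For a haploid genome, the obstructions are interleaved and triple repeats [2]. The resulting requirements were studied for random genomes in [3] and for arbitrary genomes in [4], [5]. Later work treats several independent random strings [6], and the partial assemblies that remain possible when repeats are unresolved [7], [8].

Mahajan, Jain and Kashyap [9] extended this analysis to diploid genomes, which consist of two similar haplotypes. They gave bridging conditions for reconstruction up to switch errors. They evaluated these on a real maternal copy of human chromosome 19, from which they generated a paternal copy by independent substitutions. Their lower bound on the read length is 9,319 at both substitution rates that they tried, because it is set by a maternal triple repeat. Yet at rate 0.001, the longest paternal interleaved and triple repeats have lengths of only 3,013 and 2,784.

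Half of the reads therefore come from a much easier sequence that agrees with the hard one almost everywhere. Bridging conditions cannot exploit this, since they accept as a rival solution a genome in which only one haplotype has been rearranged. This suggests a question about the model used in that experiment: *how much heterozygosity is needed to assemble a diploid genome, regardless of its repeats?*

We show that the mean number $\theta L$ of heterozygous loci per read acts as a second coverage depth. The following statements hold with high probability as $N/L\to\infty$ and $\theta\to0$, for any fixed $\epsilon\in(0,1)$.

- **(a)** If $c$ or $\theta L$ is at most $(1-\epsilon)\ln(N/L)$, every algorithm gets at least $N/9$ loci wrong for some maternal haplotype (Theorem 1).
- **(b)** If both are at least $(1+\epsilon)\ln(N/L)$, then for every maternal haplotype we recover the paternal haplotype exactly, and the maternal one with at most $(1+\epsilon)(N/L)\log_{1/\theta}N=o(\theta N)$ errors (Theorem 3).
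- **(c)** For $L=o(N/\ln N)$, no algorithm can improve the order of this error count in the worst case, at any depth. If also $\theta=N^{-o(1)}$, the leading constant cannot be improved either (Theorem 2).

The threshold read length is asymptotic to $\ln(\theta N)/\theta$, the typical length of the longest gap between heterozygous loci. In contrast, the bridging conditions of [4], [5], [9], which concern error-free reconstruction, require $L=\Omega(N)$ for some maternal haplotypes.

That random mutations break repeats is a known idea. It underlies sequencing aided by mutagenesis [10], [11] and Ma's smoothed analysis of the greedy superstring algorithm [12]. Assembly with a given reference was studied for random sequences in [13]. In our problem no reference is given, and the reads of the mutated string are mixed with those of an arbitrary unmutated string that must also be recovered. To our knowledge, neither the threshold nor the optimal error count was known. Our algorithm combines the best-overlap graph [14] with a copying model in the style of Li and Stephens [15]. Its analysis adapts the mixture argument of sequential prediction [16]; see [17] for the link between prediction and filtering.

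## II. Preliminaries

### A. Notations and Definitions

The maternal haplotype $X\in\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}^N$ is an arbitrary circular string. The paternal haplotype $Y$ has independent letters, with $\Pr(Y_i=y)=W(y\mid X_i)$, where

$$W(y\mid x)=\begin{cases}1-\theta,&y=x,\\ \theta/3,&y\ne x.\end{cases}$$

A locus $i$ is *heterozygous* if $X_i\neq Y_i$. Reads are error-free, single-stranded and of length $L$. The numbers of reads starting at each position of each haplotype are independent Poisson variables with mean $\lambda=c/L$. An algorithm sees only the multiset of read strings. It knows $N,L,c,\theta$ and may be randomized. Put

$$M=\frac NL,\qquad h=\theta L,\qquad \Lambda=\ln\frac1\theta,\qquad \kappa=\frac{\ln N}{\Lambda}.$$

All limits are taken along an arbitrary sequence of parameters with $M\to\infty$ and $\theta\to0$. We write *w.h.p.* for "with probability tending to one". The constant $\epsilon\in(0,1)$ is fixed.

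Since $N=Mh/\theta$, we have $\kappa=1+(\ln M+\ln h)/\Lambda$. Hence

$$h\ge\ln M\quad\Longrightarrow\quad 1\le\kappa\le1+\frac{2h}{\Lambda}=o(h).\tag{1}$$

Hamming distance is denoted by $d$. The *spectrum* of a circular string is the multiset of its substrings of length $L$. For reads $a$ and $b$, possibly equal, $\mathrm{ov}(a,b)$ is the length of the longest proper suffix of $a$ that is a prefix of $b$.

### B. Problem Statement

An algorithm outputs two circular strings of length $N$. Its *error count* is

$$\mathrm{err}=\min\ \#\bigl\{i:\{\mathcal G_0[i],\mathcal G_1[i]\}\ne\{X_i,Y_i\}\bigr\},$$

where the minimum is over all rotations $\mathcal G_0$ of the first string and $\mathcal G_1$ of the second. Switch errors are not counted, and $\mathrm{err}=0$ is reconstruction up to switch errors in the sense of [9]. We seek the smallest error count that can be guaranteed w.h.p. for every $X$.

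## III. Information-theoretic necessary conditions

In both proofs we draw $X$ at random and show that the algorithm fails w.h.p. Some fixed $X$ then has at least the average failure probability.

### A. Too few reads or too few heterozygous loci

**Theorem 1.** *Suppose $M\to\infty$, $\theta\to0$ and $\min\{c,h\}\le(1-\epsilon)\ln M$. For every algorithm there is a maternal haplotype for which $\mathrm{err}\ge N/9$ w.h.p.*

Let $K=\lfloor M/2\rfloor$. Form $X$ from $K$ *blocks* $\mathtt A^LZ_k^L$, followed by $N-2KL$ letters $\mathtt A$. The *labels* $Z_k$ are independent and uniform in $\{\mathtt C,\mathtt G\}$. The *record* of a block consists of its label, the letters of $Y$ on it, and the numbers of reads of each haplotype starting at each of its positions. The records are i.i.d.

We place cuts as follows.

- If $h\le c$, cut at the left end of each block whose first $L$ positions contain no substitution.
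- If $c<h$, cut at the right end of each block whose last $L$ positions contain no start of a paternal read.

Each block produces a cut independently of the other blocks and of the labels, with probability $\beta=(1-\theta)^L$ or $\beta=e^{-c}$ respectively. By hypothesis, $K\beta\to\infty$.

The blocks between two consecutive cuts form an *inner segment*. Permute the inner segments uniformly at random, carrying their records along and leaving everything else in place. This *shuffle* produces a new configuration, with haplotypes $(X',Y')$.

**Claim 1.** *The shuffle does not change the multiset of reads. Given their common orbit under such permutations, the original and shuffled configurations are independent and identically distributed.*

*Proof.* A read that crosses a cut sees fewer than $L$ letters beyond it. In $X$, these are all $\mathtt A$. The same holds in $Y$ for cuts of the first kind, and no paternal read crosses a cut of the second kind. So every read keeps its string.

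The shuffled configuration has the same inner segments as the original, so the orbits partition the configurations. Because the records are i.i.d., all members of an orbit are equally likely. The shuffle picks a uniform member independently of the original one. ∎

**Claim 2.** *W.h.p., every rotation of $X'$ is at distance at least $N/4-o(N)$ from $X$.*

*Proof.* Let block $k$ of $X'$ be block $\pi(k)$ of $X$. The permutation $\pi$ is independent of the labels. Put $f_r=\#\{k:\pi(k)\equiv k+r \pmod K\}$. We first show that $\max_r f_r=o(K)$ w.h.p.

Let $B$ be the number of inner segments, and regard the remaining blocks as one further segment. The shuffle puts these $B+1$ segments in a uniform cyclic order. Since $K\beta\to\infty$, w.h.p. every segment has $o(K)$ blocks, and hence $B\to\infty$.

The sum $\sum_r f_r^2$ counts the ordered pairs of blocks whose relative position modulo $K$ is unchanged by the shuffle. Only $o(K^2)$ pairs lie within one segment. For any other pair, fix the cyclic order of all segments except that of the second block. The $B$ places where this segment can be inserted give different relative positions, so the pair is counted with probability at most $1/B$. Markov's inequality gives $\sum_r f_r^2=o(K^2)$ w.h.p., as required.

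Now lay any rotation of $X'$ over $X$. For all but $O(1)$ values of $k$, the $L$ label letters of block $k$ of $X'$ face only the letters $\mathtt A$ and $Z_{\phi(k)}$. Here $\phi(k)\equiv k+r$ up to the index at which the rotation wraps around, and $\phi(k)\equiv k+r'$ after it, for some $r,r'$. There are $O(K^3)$ such maps $\phi$. The distance is therefore at least $L(S_\phi-O(1))$, where

$$S_\phi=\#\{k:Z_{\pi(k)}\ne Z_{\phi(k)}\}.$$

Given $\pi$, the mean of $S_\phi$ is at least $K/2-\max_r f_r$. Changing one label changes $S_\phi$ by at most 3. The bounded differences inequality and a union bound show that w.h.p. $S_\phi\ge K/2-o(K)$ for all $\phi$. Finally, $KL/2=N/4-o(N)$. ∎

*Proof of Theorem 1.* Let $p$ be the probability that $\mathrm{err}<N/9$. Condition on the orbit and on the algorithm's random choices. By Claim 1 and Jensen's inequality, the output has error count below $N/9$ for both configurations with probability at least $p^2$.

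At a locus that is neither erroneous nor heterozygous, the suitably rotated first output string agrees with the maternal haplotype. W.h.p., both configurations have $o(N)$ heterozygous loci. So with probability at least $p^2-o(1)$, some rotation of $X'$ is within $2N/9+o(N)$ of $X$. Since $2/9<1/4$, Claim 2 gives $p\to0$. ∎

### B. Errors that no depth can remove

**Theorem 2.** *Suppose $\theta\to0$, $M/\ln N\to\infty$ and $h\ge\ln M$. For every depth $c$ and every algorithm there is a maternal haplotype for which, w.h.p.,*

$$\mathrm{err}\ge(1-\epsilon)\max\{1,\kappa-2\}\,M.$$

We plant sparse patterns in a constant string, in such a way that neither the spectrum nor $Y$ reveals where they are. Fix $\delta\in(0,1/6)$ and define integers $u,v$ as follows.

- If $\kappa<3$, let $u=1$ and $v=0$.
- If $\kappa\ge3$, let $v=\lfloor(1-\delta)\ln M/\Lambda\rfloor$. Let $u=\lfloor(1-\delta)\ln L/\Lambda\rfloor$ if $L\ge N^\delta$, and $u=0$ otherwise.

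Put $w=u+v$. For $\kappa\ge3$ we have $w\ge(1-2\delta)\kappa-2$ and $\kappa\le3(\kappa-2)$. Thus, in all cases,

$$(1-6\delta)\max\{1,\kappa-2\}\le w\le\kappa.\tag{2}$$

By (1), we can choose an integer $b$ such that $D=\theta b$ tends to infinity, while $D\kappa=o(h)$ and $\ln D=o(\Lambda)$. Then $vb=o(L)$.

A *marker* is the run $\mathtt C^u$ followed by $v$ *cells* of length $b$. Each cell contains one $\mathtt C$, at an independent uniform position, and is otherwise filled with $\mathtt A$. Let $\Delta=\lfloor\delta L\rfloor$. A *slot* is $\mathtt A^L$ followed by a zone of length $2\Delta$, which contains one marker and is otherwise filled with $\mathtt A$. If $u\ge1$, the marker's offset in the zone is uniform on $\{0,u,\ldots,(J-1)u\}$, where $J=\lfloor\Delta/u\rfloor$. If $u=0$, the offset is zero.

Form $X$ from $K=\lfloor N/(L+2\Delta)\rfloor$ independent slots, padded with $\mathtt A$.

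**Claim 3.** *Let $S$ be the set of the $w$ positions of $\mathtt C$ in one slot of $X$. Let $T$ be a set of at most $2w$ positions, computed from the letters of $Y$ in that slot. Then $\mathbb E|S\cap T|=o(w)$, uniformly over all rules for computing $T$.*

*Proof.* We use a general bound. Suppose an index $I$ is uniform on $m$ values. Suppose that, given $I=i$, an observation has likelihood ratio $\rho_i$ with respect to a law $P_*$, and that $\mathbb E_*\rho_i^2\le\chi$. If a list $\mathcal I$ of at most $a$ indices is computed from the observation, then Cauchy–Schwarz gives

$$\Pr(I\in\mathcal I)=\frac1m\,\mathbb E_*\sum_{i\in\mathcal I}\rho_i\le\sqrt{a\chi/m}.\tag{3}$$

Under $W(\cdot\mid\mathtt A)$, the one-letter ratio $\rho(y)=W(y\mid\mathtt C)/W(y\mid\mathtt A)$ has mean 1. It is at most $3/\theta$, and hence so is its second moment.

*The cells.* Fix one cell, and condition on the offset and on the other cells. Apply (3) with $m=b$ and $\chi=3/\theta$, taking for $P_*$ the law in which this cell is all $\mathtt A$. The probability that $T$ has at most $\sqrt D$ positions in the cell and contains its $\mathtt C$ is at most $\sqrt3\,D^{-1/4}$. At most $2w/\sqrt D$ cells contain more positions of $T$ than that. The cells therefore contribute $o(w)$ to $\mathbb E|S\cap T|$.

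*The run.* Suppose $u\ge1$. Let $I$ be the offset, and let $P_*$ be the law for an all-$\mathtt A$ slot. The possible runs are disjoint, so $T$ meets at most $2w$ of them. The likelihood ratio of an offset is the product of $\rho$ over the run, times the product over the cells of the average of $\rho$ in the cell. So we may take $\chi=(3/\theta)^u(1+3/D)^v$. By (3), $T$ meets the true run with probability at most $\sqrt{2w\chi/J}$.

If $\kappa<3$, this bound is $\sqrt{6/(\theta\Delta)}$, which tends to zero because $h\to\infty$. Otherwise $L\ge N^\delta$, and so $\kappa=o(\ln L)$. Then $w=L^{o(1)}$, $\chi\le L^{1-\delta+o(1)}$ and $J=L^{1-o(1)}$, and the bound again tends to zero. The run thus contributes $o(u)$. ∎

*Proof of Theorem 2.* No substring of length $L$ meets two markers. Hence the spectrum of $X$ depends only on how often each of the $b^v$ possible markers occurs. Since $b^v\le M^{1-\delta+o(1)}$, there are at most $(K+1)^{b^v}=e^{o(M)}$ possible spectra.

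The reads can be generated from $Y$, the spectrum of $X$ and an independent seed $\omega$. Include the algorithm's random choices in $\omega$. Given $(Y,\omega)$, there are then at most $e^{o(M)}$ possible outputs, each with $N^2=e^{o(M)}$ pairs of rotations.

Convert each rotated output into a guess $\hat X$ by setting $\hat X_i=z$ if its pair of letters at $i$ is $\{Y_i,z\}$, and $\hat X_i=\mathtt A$ otherwise. A correct pair gives a correct letter. We obtain a list of at most $e^{o(M)}$ guesses, depending only on $(Y,\omega)$, such that $\mathrm{err}\ge\min d(\hat X,X)$ over the list.

Let $S_k$ be the set of positions of $\mathtt C$ in slot $k$ of $X$, and put

$$g_k=\max_{|T|\le2w}\mathbb E\bigl[\,|S_k\cap T|\ \big|\ Y\bigr].$$

Given $(Y,\omega)$, the slots of $X$ are independent, and the law of each depends only on its own part of $Y$. Claim 3 and Markov's inequality give $\sum_kg_k\le\delta Kw$ w.h.p.

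Fix a guess, and let $d_k$ be its number of errors in slot $k$, truncated at $w$. If the guess has more than $2w$ letters $\mathtt C$ in the slot, then $d_k=w$. Otherwise $\mathbb E[d_k\mid Y,\omega]\ge w-g_k$. Whenever $\sum_kg_k\le\delta Kw$, Hoeffding's inequality therefore gives

$$\Pr\Bigl(\sum_kd_k<(1-2\delta)Kw\ \Big|\ Y,\omega\Bigr)\le e^{-2\delta^2K}.$$

Since $K=(1+o(1))M/(1+2\delta)$, a union bound over the list shows that $\mathrm{err}\ge(1-2\delta)Kw$ w.h.p. Now apply (2) and take $\delta$ small in terms of $\epsilon$. ∎

## IV. Sufficient conditions for a two-stage algorithm

### A. Algorithm

The first stage extracts the paternal haplotype. The *best-overlap graph* has one vertex for each distinct read. Put $m(a)=\max_b\mathrm{ov}(a,b)$. If exactly one vertex $b$ attains this maximum, the graph has an edge $a\to b$ of length $L-m(a)$. Otherwise $a$ has no outgoing edge. A cycle *spells* the circular string formed by the first $L-m(a)$ letters of each of its vertices $a$.

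The second stage treats $Y$ as a noisy copy of $X$ and corrects it using the remaining reads. For a set $\mathcal R_0$ of reads, let $\mathcal S$ be the list of their $L|\mathcal R_0|$ nonempty suffixes. Concatenate independent uniform entries of $\mathcal S$, and let $\mu$ be the law of the first $N$ letters. Define

$$Q(y)=\sum_x\mu(x)\prod_iW(y_i\mid x_i).$$

Let $q_i$ be the conditional law of letter $i$ under $Q$, given that the earlier letters are those of $Y$.

**Algorithm 1** (with a fixed parameter $\eta\in(0,1/4)$).

1. If $c>2\ln M$, keep each read independently with probability $(2\ln M)/c$.
2. Build the best-overlap graph and find its cycles of length $N$.
3. If there are exactly two, return the strings they spell.
4. If there is exactly one, let $Y$ be the string it spells, read from a uniformly random origin. Let $\mathcal R_0$ be the set of vertices outside this cycle.
5. Put $\tau=\theta^{1-2\eta}$. For each $i$, set $\hat X_i=Y_i$ if $q_i(Y_i)\ge\tau$. Otherwise let $\hat X_i$ be a letter that maximizes $q_i$.
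6. Return $(\hat X,Y)$.

In any case not covered, the output is arbitrary.

The law $\mu$ is that of a hidden Markov chain on $\mathcal S$. A state emits its first letter and moves to the suffix that is one letter shorter, or to a uniform state if no letter remains. The forward algorithm computes all $q_i$ in $O(N|\mathcal S|)$ arithmetic operations, so Algorithm 1 runs in polynomial time.

### B. Sufficient conditions for reconstruction

- **S1)** The depth satisfies $c\ge(1+\epsilon)\ln M$.
- **S2)** The mean number of heterozygous loci per read satisfies $h\ge(1+\epsilon)\ln M$.

**Theorem 3.** *Suppose $M\to\infty$, $\theta\to0$, and S1 and S2 hold. Let $\eta$ be small enough in terms of $\epsilon$. Then w.h.p., uniformly over $X$, one output of Algorithm 1 is a rotation of $Y$, and the other is within Hamming distance $(1+\epsilon)\kappa M$ of a rotation of $X$. In particular,*

$$\mathrm{err}\le(1+\epsilon)\kappa M=o(\theta N).$$

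The last equality follows from (1), since $\theta N=hM$. Note that $\max\{1,\kappa-2\}\ge\kappa/3$, and that $\kappa\to\infty$ exactly when $\theta=N^{-o(1)}$. Theorems 2 and 3 thus give the optimality statements in the abstract.

### C. Proof of the sufficiency of Conditions S1 and S2

After Step 1, we may assume $(1+\epsilon)\ln M\le c\le2\ln M$. Then $\lambda\le2\theta\to0$.

A *window* is a cyclic interval of at most $L$ positions. It is *heavy* if it contains at least $4\kappa$ substitutions.

**Claim 4.** *With probability at least $1-2/N$, for every heavy window $I$, the string $Y[I]$ occurs nowhere in $X$ and nowhere else in $Y$.*

*Proof.* For a fixed window $I$ and a fixed string $z$,

$$\Pr(Y[I]=z\text{ and }I\text{ is heavy})\le\theta^{4\kappa}=N^{-4},\tag{4}$$

because the event is empty unless $z$ differs from $X[I]$ in at least $4\kappa$ places. This handles each possible occurrence in $X$.

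Now consider an occurrence in $Y$ at a shift $t$, where $0<|t|\le N/2$. Condition on $Y$ outside $I$. The equations $Y_i=Y_{i+t}$ for $i\in I$ determine $Y[I]$: solve them from right to left if $t>0$, and from left to right if $t<0$. Since $L\le N/2$, each equation refers to a letter that is outside $I$ or already determined. So (4) applies even if the two occurrences overlap.

There are at most $N^2$ windows and at most $2N$ possible occurrences for each. A union bound finishes the proof. ∎

A *start* is a position at which at least one read of a given haplotype begins. If $s$ and $s+g$ are consecutive starts, we call $g$ the *gap* after $s$. For $g<L$, the *junction* after $s$ is the window $[s+g,\,s+L-1]$ shared by the two reads.

**Claim 5.** *W.h.p., both haplotypes have starts, all gaps are smaller than $L$, and every paternal junction is heavy.*

*Proof.* Fix $\delta>0$ with $(1-\delta)(1+\epsilon)>1$. A haplotype has no start with probability $e^{-cM}$. Its expected number of gaps larger than $(1-\delta)L$ is at most

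$$N\lambda\, e^{-\lambda((1-\delta)L-1)}=Mc\,e^{\lambda}e^{-(1-\delta)c}=o(1).$$

For a gap $g\le(1-\delta)L$, the number of substitutions in the junction is binomial with mean $\nu=\theta(L-g)\ge\delta h$. By the Chernoff bound and (1), the junction fails to be heavy with probability at most

$$e^{-\nu}\Bigl(\frac{e\nu}{4\kappa}\Bigr)^{4\kappa}\le e^{-(1-\delta)\nu},$$

eventually and uniformly in $g$. Starts and substitutions are independent. The expected number of such junctions that are not heavy is therefore at most

$$\sum_{1\le g\le(1-\delta)L}N\lambda^2e^{-\lambda(g-1)}e^{-(1-\delta)\theta(L-g)}\le Mc^2e^{\lambda}e^{-(1-\delta)\min\{c,h\}}=o(1).\qquad∎$$

**Claim 6.** *Suppose the conclusions of Claims 4 and 5 hold. Then no paternal read equals a maternal read, and the paternal reads form a cycle of length $N$ that spells $Y$. Any other cycle of length $N$ spells $X$.*

*Proof.* Let $a$ be the paternal read at a start $s$, with gap $g$ and junction $I$. It contains $Y[I]$, so it occurs neither in $X$ nor elsewhere in $Y$.

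The read at $s+g$ overlaps $a$ by at least $|I|$. Conversely, suppose $\mathrm{ov}(a,b)=\ell\ge|I|$. Then $b$ contains $Y[I]$ at offset $\ell-|I|$. By Claim 4, $b$ is paternal and starts at $s+L-\ell\in(s,s+g]$. The only start in this interval is $s+g$. So the edge from $a$ leads to the next paternal read and has length $g$. These edges form the required cycle.

Out-degrees are at most one, so any other cycle uses only maternal reads. Choose one sampled position for each distinct maternal read. Let $g(a)$ be the cyclic distance from the position of $a$ to the next chosen position, so that $\sum_ag(a)=N$. We have

$$L-m(a)\le g(a).$$

This is trivial if $g(a)>L$. Otherwise the next chosen read overlaps $a$ by at least $L-g(a)$.

A cycle of length $N$ must therefore contain every maternal read, with equality for each. The next chosen read then attains $m(a)$. Since $a$ has an outgoing edge, it is the only read that does. Thus the cycle follows the chosen positions and spells $X$. ∎

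The next claim bounds the errors of Step 5 for any prior $\mu$.

**Claim 7.** *Let $\theta$ be small enough in terms of $\eta$. Fix a law $\mu$ and a string $x$ with $\mu(x)>0$, and generate $Y$ from $x$ through $W$. For every $t>0$, with probability at least $1-e^{-\eta t}$, Step 5 gives*

$$d(\hat X,x)\le\frac{\ln(1/\mu(x))+t}{(1-3\eta)\Lambda}.$$

*Proof.* Put $\gamma=\eta(1-3\eta)\Lambda$. Fix $i$ and the letters of $Y$ before $i$, and write $q=q_i$. Let $\xi(y)=1$ if observing $Y_i=y$ leads to $\hat X_i\ne x_i$, and $\xi(y)=0$ otherwise. We show that

$$F:=\sum_yW(y\mid x_i)^{1-\eta}\,q(y)^\eta\, e^{\gamma\xi(y)}\le1.\tag{5}$$

*Case 1: $q(y)<\tau$ for all $y\ne x_i$.* Then $q(x_i)>1-3\tau\ge\tau$, and Step 5 outputs $x_i$ whatever it observes. So $\xi\equiv0$, and $F\le1$ by Hölder's inequality.

*Case 2: $q(x_i)<\tau$.* Then

$$F\le e^\gamma\bigl(\tau^\eta+3\theta^{1-\eta}\bigr)=\theta^{\eta^2}+3\theta^{1-2\eta+3\eta^2}\le1.$$

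*Case 3: neither holds.* Then $\xi(x_i)=0$, and $p=1-q(x_i)$ is at least $\tau$. Using $p^\eta\le p\,\tau^{\eta-1}$, we get

$$F\le(1-p)^\eta+3e^\gamma\theta^{1-\eta}p^\eta\le1-\eta p+3\theta^{\eta+\eta^2}p\le1.$$

This proves (5). The quantity $F$ is the conditional mean of $e^{\gamma\xi(Y_i)}\bigl(q_i(Y_i)/W(Y_i\mid x_i)\bigr)^\eta$. Applying (5) at each position in turn gives

$$\mathbb E\left[e^{\gamma d(\hat X,x)}\left(\frac{Q(Y)}{\prod_iW(Y_i\mid x_i)}\right)^{\eta}\right]\le1.$$

By the definition of $Q$, the ratio is at least $\mu(x)$. Hence $\mathbb E\,e^{\gamma d(\hat X,x)}\le\mu(x)^{-\eta}$, and Markov's inequality completes the proof. ∎

**Claim 8.** *Fix $\delta\in(0,1)$, and build $\mu$ from the maternal reads. W.h.p., every rotation $x$ of $X$ satisfies*

$$\ln\frac1{\mu(x)}\le\frac{1+o(1)}{1-\delta}\,M\ln N.$$

*Proof.* Parse $x$ from left to right. At the current position, take the last maternal start at or before it, and copy the rest of that read. This piece is nonempty because all gaps are smaller than $L$. Continue until $N$ letters have been copied.

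A piece is longer than $(1-\delta)L$ unless its start is followed by a gap larger than $\delta L$. The expected number of such starts is at most $Mc\,e^{\lambda-\delta c}=o(M)$, and the parse uses each start at most twice. So w.h.p. there are at most $M/(1-\delta)+o(M)$ pieces, for every choice of origin.

W.h.p. there are at most $2cM$ maternal reads, so $|\mathcal S|\le2cN=N^{1+o(1)}$. Each piece is drawn with probability at least $1/|\mathcal S|$, and the claim follows. ∎

*Proof of Theorem 3.* By Claims 4–6, w.h.p. either Step 3 returns both haplotypes exactly, or Step 4 obtains $Y$ and exactly the set of maternal reads. It therefore suffices to analyse an ideal run of Step 5, which is always given the true $Y$ and the true maternal reads.

The origin in Step 4 is uniform whatever the data are, so it is independent of the substitutions. The maternal reads are also independent of the substitutions. Condition on the origin and on these reads, and apply Claim 7 with $t=\ln N$. Together with Claim 8, this shows that w.h.p. the number of errors is at most

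$$\frac{1+o(1)}{(1-\delta)(1-3\eta)}\,\kappa M.$$

For small $\delta$ and $\eta$, this is at most $(1+\epsilon)\kappa M$. None of the probability bounds depends on $X$. ∎

### D. Substitutions on every haplotype

If every haplotype carries its own substitutions, the first stage suffices.

**Corollary 1.** *Fix a ploidy $p$. Let $p$ haplotypes be generated independently through $W$ from an arbitrary circular string of length $N$, and let each be sequenced at depth $c$. If $M\to\infty$, $\theta\to0$, and S1 and S2 hold, then w.h.p. the cycles found in Step 2 spell exactly these $p$ haplotypes.*

*Proof.* Fix one haplotype and condition on the others. Claim 4 holds for it with failure probability $p/N$, since there are now at most $pN$ possible occurrences of each window. Claim 5 and the first part of Claim 6 apply unchanged. Take a union bound over the haplotypes. Every read lies on one of the resulting $p$ cycles, so there is no other cycle. ∎

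## V. Conclusions and Future Work

For an arbitrary maternal haplotype and a randomly mutated paternal copy, heterozygosity and depth obey the same Lander–Waterman condition. As $\min\{c,\theta L\}$ crosses $\ln(N/L)$, the worst-case error count falls from order $N$ to $o(\theta N)$. Above the threshold, for $L=o(N/\ln N)$, its order is $(N/L)\log_{1/\theta}N$ at every depth. In this range, reconstruction with only switch errors remains impossible in the worst case.

These results are asymptotic, and we have not optimized the lower-order terms, which may be substantial for real chromosomes. The lower bounds use highly repetitive maternal haplotypes, so a particular genome may be much easier.

Several questions remain open. We have not determined the threshold constant for fixed $\theta$, or the exact constant in the error count when $\log_{1/\theta}N$ is bounded. We have not shown that the conditions of Corollary 1 are necessary. Finally, sequencing errors would have to be distinguished from heterozygous loci, and it is not clear whether depth and heterozygosity would then keep their symmetric roles.
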